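\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{A Short Convergence Proof for\\ Zeroth-Order Block Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit ZO-BCD, the algorithm of Cai, Lou, McKenzie and Yin for minimizing a convex function with $s$-sparse gradients from noisy function values. Their main theorem says that $\tO(s/\varepsilon)$ queries yield an $\varepsilon$-optimal point, at a small cost per iteration. We give a direct proof, for the last iterate and over the whole range of $\varepsilon$, that needs no theory of inexact coordinate descent. It rests on two observations. Convexity forces all gradients into one set of $s$ coordinates, so a single random event controls every gradient estimate. On that event, the part of the optimality gap exceeding $\varepsilon/2$ obeys a capped linear recursion. Only the standard compressed sensing results that define the algorithm's constants are imported.
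\end{abstract}

\section{Introduction}
Consider the problem
\begin{equation}\label{eq:problem}
\operatorname*{minimize}_{x\in\RR^d} f(x),
\end{equation}
where $d$ is very large and $f$ can be evaluated, with noise, but not differentiated. When $\nabla f$ is sparse, compressed sensing recovers it from few evaluations \citep{zoro}. ZO-BCD \citep{zobcd} splits the variables at random into $J$ blocks and performs this recovery on one block at a time. Theorem~3.1 of that paper states that this keeps the query complexity at $\tO(s/\varepsilon)$, while the work per iteration can be as low as $\tO(d/J)$.

The original proof bounds the sparsity of the block gradients at a fixed point and takes a union bound over the iterations. It then converts the gradient error into an inexactness condition involving $f(x_k)-f^*$, and invokes a complexity theorem of \citet{trg}. Most of the work lies inside that theorem. Its proof thresholds the optimality gap, passes to a quadratic recursion by Jensen's inequality, shifts and inverts that recursion, and finishes with a second, linear phase.

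\subsection{Contributions}
We replace this chain by one scalar recursion and one application of Markov's inequality. There is no quadratic recursion, no second phase and no union bound over iterations.

The shorter route also avoids two steps that the original argument leaves unjustified. First, \citet{trg} require that no update increase $f$ (condition (18) and Theorem~4 in their arXiv version), whereas a noisy ZO-BCD step can increase $f$ and leave the initial level set. Second, the iterates depend on the random partition, so a probability bound for a fixed point does not apply to them. As a by-product, the contribution of the partition to the failure probability drops by a factor of order $J/\varepsilon$.

\subsection{Relation to prior work}
The closest analyses are those of \citet{zobcd} and \citet{trg}; we know of no other proof for ZO-BCD. The gradient estimator and its finite difference bound, which we reprove, are due to \citet{zoro}. They analyze the full-gradient method under coercivity assumptions, and point out that functions with sparse gradients often have unbounded level sets and are never strongly convex. \citet{gm} study an adaptive full-gradient method for non-convex problems.

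Our tools are classical. Bounding the gradient from below through the level set radius follows \citet{nesterov}. Truncating the gap to obtain a linear rate proportional to $\varepsilon$ is an idea of \citet{rt}. Their truncation is discontinuous and needs monotonicity; ours is continuous and does not. The resulting inequality is a shifted Polyak--{\L}ojasiewicz inequality, used much as in \citet{kns}. Controlling a process with negative drift by an exponential moment is the method of \citet{hajek}. Finally, Theorem~\ref{thm:support} reflects the known fact that the gradient range of a convex function has convex closure \citep[Sections 23--24]{rock}.

\subsection{Assumptions and notation}\label{sec:assumptions}
Write $g=\nabla f$ and $N=d/J\ge2$. A permutation matrix $U=[U^{(1)},\dots,U^{(J)}]$, with $U^{(j)}\in\RR^{d\times N}$, describes the blocks. The $j$-th block gradient and block Hessian are $g^{(j)}$ and $\nabla^2_{jj}f$. The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_0$ counts non-zero entries, logarithms are natural, and $\tO$ hides logarithmic factors. Let
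\[
S=\{i:\ g_i(x)\ne0\text{ for some }x\in\RR^d\}
\]
be the set of variables on which $f$ depends, and let $v_S$ be the restriction of $v$ to $S$. The constants $L,H,\sigma$ below are positive and are valid for whichever partition is drawn. Our $L$ is the $L_{\max}$ of \citet{zobcd}.

\begin{assumption}[Block smoothness]\label{a:smooth}
$f$ is continuously differentiable, and $\|g^{(j)}(x+U^{(j)}v)-g^{(j)}(x)\|\le L\|v\|$ for all $x,v,j$.
\end{assumption}
Integrating along a segment gives
\begin{equation}\label{eq:descent}
f(x+U^{(j)}v)\le f(x)+\langle g^{(j)}(x),v\rangle+\tfrac L2\|v\|^2 .
\end{equation}

\begin{assumption}[Convexity]\label{a:convex}
$f$ is convex.
\end{assumption}

\begin{assumption}[Level set radius]\label{a:radius}
$f$ attains its minimum $f^*$ at some $x^*$, and there is $R<\infty$ such that $\|(y-x^*)_S\|\le R$ whenever $f(y)\le f(x_0)$.
\end{assumption}

\begin{assumption}[Bounded noise]\label{a:noise}
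A query at $x$ returns $E_f(x)$ with $|E_f(x)-f(x)|\le\sigma$. The error may depend on the entire past.
\end{assumption}

\begin{assumption}[Sparse gradients]\label{a:sparse}
$\|g(x)\|_0\le s_{\rm exact}$ for all $x$.
\end{assumption}

\begin{assumption}[Block Hessian bound]\label{a:hessian}
$f$ is twice differentiable, and for all $x$ and $j$ the absolute values of the entries of $\nabla^2_{jj}f(x)$ sum to at most $H$.
\end{assumption}

These are the assumptions of \citet{zobcd}, with two necessary adjustments.

First, their radius $\mathcal R(x_0)$ bounds $\|y-x^*\|$ in all $d$ coordinates, so Assumption~\ref{a:radius} is weaker than theirs. The change matters: if $s_{\rm exact}<d$, Theorem~\ref{thm:support} shows that every non-empty level set contains a line, so $\mathcal R(x_0)$ is infinite. Our $R$ is finite for, say, a convex diagonal quadratic.

Second, they pose \eqref{eq:problem} over a convex set $\mathcal X$. However, ZO-BCD has no projection step and the theorem they invoke is unconstrained, so we take $\mathcal X=\RR^d$. For general $\mathcal X$ the claim is false.\footnote{Let $\mathcal X$ be the segment from $0$ to $x_0=e_1$, and let $f(x)=h(\langle e_1,x\rangle)$ with $h$ smooth, $2$-periodic and equal to the identity on $[0,1]$. The assumptions hold on $\mathcal X$ with $\sigma=H$ arbitrarily small, so $\varepsilon=1/2$ is admissible. The query radius is then $2$. With exact function values all finite differences vanish, and the algorithm never leaves $x_0$.}

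\section{Gradient estimators}\label{sec:estimators}
Fix $s\ge s_{\rm exact}$ and put $s_b=\lceil1.1s/J\rceil$. We assume $J\le s$, since otherwise the probability bounds below are negative. The estimator uses sample directions $z_1,\dots,z_m\in\{\pm1\}^N$ of one of two kinds:
\begin{itemize}
\item[(R)] $m=\lceil b_1s_b\log N\rceil$ independent Rademacher vectors;
\item[(RC)] $m=\lceil b_3s_b\log^2(s_b)\log^2(N)\rceil\le N$ distinct, randomly chosen rows of the circulant matrix generated by one Rademacher vector.
\end{itemize}
Here $b_1$ and $b_3$ are sufficiently large absolute constants. Let $Z$ have rows $z_i^\top/\sqrt m$. To estimate $g^{(j)}(x)$, use $m+1$ queries to form
\begin{equation}\label{eq:measure}
y_i=\frac{E_f(x+\delta U^{(j)}z_i)-E_f(x)}{\delta\sqrt m},\qquad \delta=2\sqrt{\sigma/H}.
\end{equation}
Then run $n$ iterations of CoSaMP \citep{nt} on $(Z,y)$ with sparsity $s_b$, and call the result $\hat g^{(j)}(x)$. We write $\rho\in(0,1)$ and $\tau$ for the constants in the CoSaMP error bound (Theorem~\ref{thm:cosamp}).

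\subsection{Convexity fixes the support}
Assumption~\ref{a:sparse} appears to let the non-zero entries of $g(x)$ range over all $d$ coordinates as $x$ varies. For convex $f$ it does not.

\begin{theorem}\label{thm:support}
If $f$ is differentiable and satisfies Assumptions~\ref{a:convex} and~\ref{a:sparse}, then $|S|\le s_{\rm exact}$.
\end{theorem}

\subsection{One event for all iterations}
The random partition therefore has to divide only the single set $S$ evenly. Define
\[
p_Z=e^{-s_b}\quad\text{in case (R)},\qquad p_Z=N^{-\log(N)\log^2(4s_b)}\quad\text{in case (RC)}.
\]

\begin{theorem}\label{thm:estimate}
Let Assumptions~\ref{a:convex} and~\ref{a:noise}--\ref{a:hessian} hold, and let $U$ be uniformly random. With probability at least $1-Je^{-s/(300J)}-p_Z$ over $U$ and $Z$,
\begin{equation}\label{eq:error}
\|\hat g^{(j)}(x)-g^{(j)}(x)\|\le\rho^n\|g^{(j)}(x)\|+2\tau\sqrt{\sigma H}
\end{equation}
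simultaneously for all $x$, all $j$ and all admissible oracle errors.
\end{theorem}

\section{Convergence of ZO-BCD}\label{sec:main}
ZO-BCD draws $U$ and $Z$ once. At iteration $k=0,1,\dots$ it draws a block $j$ uniformly, independently of the past, and sets
\[
x_{k+1}=x_k-\tfrac1L\,U^{(j)}\hat g^{(j)}(x_k).
\]
The two choices of $Z$ give the variants ZO-BCD-R and ZO-BCD-RC. We count costs as \citet{zobcd} do: $\tO$ absorbs $L$, $R$ and $n$, and memory means storage beyond the iterate and the partition.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:smooth}--\ref{a:hessian} hold. Put $c_1=2JLR^2$ and $\Delta_0=f(x_0)-f^*$. Suppose $\zeta\in(0,1)$, $n$ and $\varepsilon$ satisfy
\begin{equation}\label{eq:range}
\frac{c_1}{2}\left(2\rho^{2n}+\sqrt{4\rho^{4n}+\frac{16\tau^2\sigma H}{c_1\zeta L}}\right)<\varepsilon<\Delta_0 .
\end{equation}
Then, for both variants and every
$K\ge K_0:=\big\lceil\frac{3c_1}{\varepsilon}\log\frac{600\Delta_0}{\zeta\varepsilon}\big\rceil$,
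\begin{equation}\label{eq:success}
\PP\big[f(x_K)-f^*\le\varepsilon\big]\ge1-\zeta-Je^{-s/(300J)}-p_Z .
\end{equation}
Computing $x_{K_0}$ takes $\tO(s/\varepsilon)$ queries. The FLOPS per iteration and the memory are both $\tO(sd/J^2)$ for ZO-BCD-R. For ZO-BCD-RC they are $\tO(d/J)$ and $\mathcal O(d/J)$, respectively.
\end{theorem}

The range \eqref{eq:range} and the costs are those of \citet[Theorem~3.1]{zobcd}. Their extra hypothesis $4\rho^{4n}+16\tau^2\sigma H/(c_1L)<1$ is not needed. Their failure term $\tO\big(J^2\varepsilon^{-1}e^{-s_{\rm exact}/(300J)}\big)$ dominates $Je^{-s/(300J)}$, and also $p_Z$ in case (R). Their printed bound for ZO-BCD-RC lacks the minus sign in the exponent of $p_Z$, which makes it negative, and omits the term $\zeta$ that their proof incurs. Bound \eqref{eq:success} restores both; see also Remark~\ref{rem:visit}. Compared with the iteration count inside their proof, $K_0$ has an additional $\log(\Delta_0/\varepsilon)$, but it stays bounded as $\varepsilon$ approaches the lower end of \eqref{eq:range}.

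The idea of the proof is to track the normalized excess of the gap over $\varepsilon/2$:
\begin{equation}\label{eq:w}
w_k=\max\{2\Delta_k/\varepsilon-1,\,0\},\qquad \Delta_k=f(x_k)-f^* .
\end{equation}
The iterate $x_k$ is $\varepsilon$-optimal exactly when $w_k\le1$. The usual decrease per step is quadratic in $\Delta_k$. Replacing that parabola by its tangent at $\varepsilon$ gives
\begin{equation}\label{eq:recursion}
w_{k+1}\le w_k-q_k\min\{w_k,w_0\}+\zeta\varepsilon/c_1 ,
\end{equation}
where $q_k\in[0,\frac12]$ has conditional mean close to $2\varepsilon/c_1$. Without the cap $w_0$, a geometric series would bring $\EE w_k$ down to about $\zeta/2$, and Markov's inequality would finish the proof. The cap accounts for iterates outside the initial level set. We handle it by running the same argument on $4^{w_k/w_0}-1$.

\section{Conclusion}
The guarantee for ZO-BCD follows from the fixed support of the gradient and the recursion \eqref{eq:recursion}. The convergence argument uses the estimator only through \eqref{eq:error}, so it applies to any block gradient estimator with such a bound. Theorem~\ref{thm:support} also marks a limit of the model: to let the active variables move among more than $s_{\rm exact}$ coordinates, one must give up convexity, differentiability or exact sparsity.

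\begin{thebibliography}{99}
\bibitem[Baraniuk et~al.(2008)]{bddw}
Baraniuk, R., Davenport, M., DeVore, R., and Wakin, M. A simple proof of the restricted isometry property for random matrices. \emph{Constructive Approximation}, 28:253--263, 2008.

\bibitem[Cai et~al.(2021)]{zobcd}
Cai, H., Lou, Y., McKenzie, D., and Yin, W. A zeroth-order block coordinate descent algorithm for huge-scale black-box optimization. In \emph{ICML}, PMLR 139, 2021. arXiv:2102.10707.

\bibitem[Cai et~al.(2022)]{zoro}
Cai, H., McKenzie, D., Yin, W., and Zhang, Z. Zeroth-order regularized optimization (ZORO): Approximately sparse gradients and adaptive sampling. \emph{SIAM Journal on Optimization}, 32:687--714, 2022. arXiv:2003.13001.

\bibitem[Grapiglia \& McKenzie(2025)]{gm}
Grapiglia, G.~N. and McKenzie, D. Fully adaptive zeroth-order method for minimizing functions with compressible gradients. arXiv:2501.11616, 2025.

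\bibitem[Hajek(1982)]{hajek}
Hajek, B. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Advances in Applied Probability}, 14:502--525, 1982.

\bibitem[Karimi et~al.(2016)]{kns}
Karimi, H., Nutini, J., and Schmidt, M. Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition. In \emph{ECML PKDD}, 2016. arXiv:1608.04636.

\bibitem[Krahmer et~al.(2014)]{kmr}
Krahmer, F., Mendelson, S., and Rauhut, H. Suprema of chaos processes and the restricted isometry property. \emph{Communications on Pure and Applied Mathematics}, 67:1877--1904, 2014. arXiv:1207.0235.

\bibitem[Needell \& Tropp(2009)]{nt}
Needell, D. and Tropp, J.~A. CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. \emph{Applied and Computational Harmonic Analysis}, 26:301--321, 2009. Theorem numbers refer to arXiv:0803.2392.

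\bibitem[Nesterov(2012)]{nesterov}
Nesterov, Y. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM Journal on Optimization}, 22:341--362, 2012.

\bibitem[Richt\'arik \& Tak\'a\v{c}(2014)]{rt}
Richt\'arik, P. and Tak\'a\v{c}, M. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. \emph{Mathematical Programming}, 144:1--38, 2014.

\bibitem[Rockafellar(1970)]{rock}
Rockafellar, R.~T. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Tappenden et~al.(2016)]{trg}
Tappenden, R., Richt\'arik, P., and Gondzio, J. Inexact coordinate descent: Complexity and preconditioning. \emph{Journal of Optimization Theory and Applications}, 170:144--176, 2016. arXiv:1304.5530.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:estimators}}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
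Assume $S\neq\emptyset$. For each $l\in S$ choose a point $y_l$ with $g_l(y_l)\ne0$, and consider $v=\sum_{l\in S}\lambda_l\,g(y_l)$. For $i\in S$, the entry $v_i$ is a non-zero linear form in $\lambda$. Finitely many hyperplanes cannot cover the positive orthant, so there are positive weights, summing to one, with $v_i\ne0$ for all $i\in S$.

Averaging the inequalities $f(x)\ge f(y_l)+\langle g(y_l),x-y_l\rangle$ with these weights shows that $f(x)-\langle v,x\rangle$ is bounded below. So for any $\mu>0$ the function
\[
f(x)-\langle v,x\rangle+\mu\sqrt{1+\|x\|^2}
\]
has a minimizer $x$, and there $\|g(x)-v\|\le\mu$. Taking $\mu<\min_{i\in S}|v_i|$ gives $|S|\le\|g(x)\|_0\le s_{\rm exact}$.
\end{proof}

We now state the two results we import. They define the constants $\rho,\tau,b_1,b_3$, and the original proof rests on the same facts. Let $\delta_r(Z)$ be the least number such that $\big|\|Zv\|^2-\|v\|^2\big|\le\delta_r(Z)\|v\|^2$ whenever $\|v\|_0\le r$.

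\begin{theorem}[{\citealp[Theorems 2.1 and 2.5]{nt}}]\label{thm:cosamp}
There are absolute constants $\delta_*,\rho\in(0,1)$ and $\tau>0$ with the following property. If $\delta_{4r}(Z)\le\delta_*$, then for every $y$ and every $v$ with $\|v\|_0\le r$, the $n$-th iterate $\hat v$ of CoSaMP with sparsity $r$, started at $0$, satisfies
\[
\|\hat v-v\|\le\rho^n\|v\|+\tau\|y-Zv\| .
\]
An iteration costs $\mathcal O(1)$ multiplications by $Z$ or $Z^\top$, and $\mathcal O(N+m)$ further operations and storage.
\end{theorem}
One may take $(\delta_*,\rho,\tau)=(0.1,\frac12,20)$. Nothing below depends on these values.

\begin{theorem}[{\citealp{bddw}; \citealp[Section 1.1 and Theorem 1.1]{kmr}}]\label{thm:rip}
There is an absolute constant $C$ such that an $m\times N$ matrix $Z$ satisfies $\delta_r(Z)\le\delta_*$
\begin{enumerate}
\item[(a)] with probability at least $1-p$, if $\sqrt m\,Z$ has independent Rademacher entries and $m\ge C\delta_*^{-2}\big(r\log(eN)+\log(1/p)\big)$;
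\item[(b)] with probability at least $1-N^{-\log(N)\log^2(r)}$, if $\sqrt m\,Z$ consists of any $m$ fixed rows of a Rademacher circulant matrix and $m\ge C\delta_*^{-2}r\log^2(r)\log^2(N)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:estimate}]
Let $Y$ count the elements of $S$ in a given block. A fixed set $T$ lies inside that block with probability at most $J^{-|T|}$. Since $|S|\le s$ by Theorem~\ref{thm:support},
\[
\EE\big[1.1^Y\big]=\sum_{T\subseteq S}0.1^{|T|}\,\PP[T\text{ lies in the block}]\le(1+0.1/J)^s\le e^{0.1s/J}.
\]
As $1.1\log1.1>0.104$, Markov's inequality gives $\PP[Y>s_b]\le e^{-s/(300J)}$. Also, Theorem~\ref{thm:rip} with $r=4s_b$ gives $\PP[\delta_{4s_b}(Z)>\delta_*]\le p_Z$ for large enough $b_1,b_3$, because $s_b,N\ge2$. So, with the stated probability, $\delta_{4s_b}(Z)\le\delta_*$ and $\|g^{(j)}(x)\|_0\le s_b$ for all $x$ and $j$.

The entries of $z_i$ are signs, so $|z_i^\top\nabla^2_{jj}f\,z_i|\le H$ everywhere. By Taylor's theorem and \eqref{eq:measure}, each entry of $y-Zg^{(j)}(x)$ has absolute value at most
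\[
\frac1{\sqrt m}\left(\frac{2\sigma}{\delta}+\frac{\delta H}{2}\right)=\frac{2\sqrt{\sigma H}}{\sqrt m}.
\]
Thus $\|y-Zg^{(j)}(x)\|\le2\sqrt{\sigma H}$, and Theorem~\ref{thm:cosamp} gives \eqref{eq:error}.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

\begin{lemma}\label{lem:geometry}
Let Assumptions~\ref{a:smooth}--\ref{a:radius} hold and let $\Delta_0>0$. Then $\Delta_0\le LR^2/2$, and
\[
R\,\|g(x)\|\ge\min\{f(x)-f^*,\,\Delta_0\}\qquad\text{for all }x\in\RR^d .
\]
\end{lemma}

\begin{proof}
As $f$ is not constant, there is some $i\in S$. By \eqref{eq:descent}, the value of $f$ at $x^*+\sqrt{2\Delta_0/L}\,e_i$ is at most $f(x_0)$. Hence $\sqrt{2\Delta_0/L}\le R$.

For the second claim we may assume $\Delta:=f(x)-f^*>0$. Put $\lambda=\min\{1,\Delta_0/\Delta\}$ and $y=x^*+\lambda(x-x^*)$. Convexity gives $f(y)\le f^*+\lambda\Delta\le f(x_0)$. Since $g(x)$ is supported in $S$,
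\[
\lambda\Delta\le\lambda\langle g(x),x-x^*\rangle=\langle g(x),y-x^*\rangle\le R\,\|g(x)\| .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $\zeta\in(0,1)$, and let $w_k\ge0$ be adapted to a filtration $(\mathcal F_k)$, with $w_0>1$ constant. Suppose that
\[
w_{k+1}\le w_k-q_k\min\{w_k,w_0\}+\tfrac8{15}\zeta\kappa ,
\]
where $0\le q_k\le\frac12$ and $\EE[q_k\mid\mathcal F_k]=\kappa>0$. Then $\PP[w_K>1]\le0.99\,\zeta+3w_0e^{-\kappa K/4}$ for all $K$.
\end{lemma}

\begin{proof}
Put $u=(\log4)/w_0$ and $\phi(w)=e^{uw}-1$, so that $\phi(w_0)=3$. For $w\ge0$ and $0\le q\le\frac12$,
\begin{equation}\label{eq:contract}
\phi\big(w-q\min\{w,w_0\}\big)\le(1-q)\,\phi(w).
\end{equation}
If $w\le w_0$, this holds because $\phi$ is convex and $\phi(0)=0$. If $w>w_0$, the left side is $4^{-q}e^{uw}-1$, and $4^{-q}\le1-q$ on $[0,\frac12]$ by convexity.

Let $a=\frac8{15}\zeta u$. Since $u<\log4$, concavity gives $1-e^{-u}\ge\frac{3u}{4\log4}>0.54u$, and so $a\le0.99\,\zeta(1-e^{-u})$. Consequently
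\begin{equation}\label{eq:floor}
1-a\ge e^{-u}\ge\tfrac14,\qquad M:=\frac a{1-a}\le0.99\,\zeta\,\phi(1).
\end{equation}

The recursion and \eqref{eq:contract} give $1+\phi(w_{k+1})\le e^{a\kappa}\big(1+(1-q_k)\phi(w_k)\big)$. Using $e^{-a\kappa}\ge1-a\kappa$ and taking conditional expectations,
\begin{equation}\label{eq:linear}
(1-a\kappa)\,\EE[\phi(w_{k+1})\mid\mathcal F_k]\le(1-\kappa)\,\phi(w_k)+a\kappa .
\end{equation}
This linear recursion has fixed point $M$ and ratio $\frac{1-\kappa}{1-a\kappa}\le1-(1-a)\kappa\le e^{-\kappa/4}$. Therefore $\EE\phi(w_K)\le M+3e^{-\kappa K/4}$. Markov's inequality, \eqref{eq:floor} and $\phi(1)\ge u\ge1/w_0$ now give the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on a pair $(U,Z)$ for which \eqref{eq:error} holds. By Theorem~\ref{thm:estimate}, \eqref{eq:success} will follow if $\PP[w_K>1]\le\zeta$, with $w_k$ as in \eqref{eq:w}. Note that $w_0>1$. Let $\mathcal F_k$ be the history before the block of iteration $k$ is drawn. Put
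\[
t=\varepsilon/c_1,\qquad\kappa=(2-t)\,t .
\]
Lemma~\ref{lem:geometry} gives $t<\Delta_0/c_1\le1/(4J)$.

\emph{One step.} The left inequality in \eqref{eq:range} says that $t-\rho^{2n}>\sqrt{\rho^{4n}+4\tau^2\sigma H/(c_1\zeta L)}$. Squaring and dividing by $t$ gives
\[
2\rho^{2n}+\frac{4\tau^2\sigma H}{\zeta\varepsilon L}<t .
\]
Let $j$ be the block drawn at iteration $k$, and write $g_k=g(x_k)$ and $\hat g^{(j)}_k=\hat g^{(j)}(x_k)$. By \eqref{eq:error} and the Cauchy--Schwarz inequality,
\[
\|\hat g_k^{(j)}-g_k^{(j)}\|^2
\le\left(2\rho^{2n}+\frac{4\tau^2\sigma H}{\zeta\varepsilon L}\right)\left(\tfrac12\|g_k^{(j)}\|^2+\zeta\varepsilon L\right)
\le t\left(\tfrac12\|g_k^{(j)}\|^2+\zeta\varepsilon L\right).
\]
Taking $v=-\hat g_k^{(j)}/L$ in \eqref{eq:descent}, we obtain
\begin{equation}\label{eq:step}
\Delta_{k+1}\le\Delta_k-\frac{\|g_k^{(j)}\|^2}{2L}+\frac{\|\hat g_k^{(j)}-g_k^{(j)}\|^2}{2L}
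\le\Delta_k-\frac{2-t}{4L}\|g_k^{(j)}\|^2+\frac{\zeta t\varepsilon}2 .
\end{equation}

\emph{The recursion.} Lemma~\ref{lem:geometry} and the tangent inequality $r^2\ge\max\{2r-1,0\}$, applied at $r=\min\{\Delta_k,\Delta_0\}/\varepsilon$, give
\[
R^2\|g_k\|^2\ge\varepsilon^2\min\{w_k,w_0\}.
\]
Define $q_k=\kappa J\|g_k^{(j)}\|^2/\|g_k\|^2$, with $q_k=\kappa$ if $g_k=0$. Since $j$ is uniform, $\EE[q_k\mid\mathcal F_k]=\kappa$. Also $0\le q_k\le2tJ\le\frac12$, and the last display gives
\[
\frac{2-t}{2L\varepsilon}\|g_k^{(j)}\|^2=q_k\frac{R^2\|g_k\|^2}{\varepsilon^2}\ge q_k\min\{w_k,w_0\}.
\]
Multiplying \eqref{eq:step} by $2/\varepsilon$ and subtracting $1$ therefore yields
\[
2\Delta_{k+1}/\varepsilon-1\le w_k-q_k\min\{w_k,w_0\}+\zeta t .
\]
The right side is non-negative, so it also bounds $w_{k+1}$. This proves \eqref{eq:recursion}.

\emph{The probability.} Since $\kappa\ge\frac74t$ and $w_0\le2\Delta_0/\varepsilon$, every $K\ge K_0$ satisfies $3w_0e^{-\kappa K/4}\le\zeta/100$. If $J\ge2$, then $t=\kappa/(2-t)\le\frac8{15}\kappa$, and Lemma~\ref{lem:scalar} gives $\PP[w_K>1]\le\zeta$. If $J=1$, then $q_k=\kappa$ and $t\le\frac47\kappa$. In this case induction on \eqref{eq:recursion} gives $w_{k+1}\le(1-\kappa)w_k+\frac47\kappa\le w_0$, so $w_K\le\frac47+w_0e^{-\kappa K}<1$.

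\emph{The costs.} Each of the $K_0=\tO(J/\varepsilon)$ iterations makes $m+1=\tO(s/J)$ queries, for a total of $\tO(s/\varepsilon)$. An iteration changes at most $N$ coordinates. By Theorem~\ref{thm:cosamp}, its work and memory are dominated by applying and storing $Z$. In case (R) both cost $\mathcal O(mN)=\tO(sd/J^2)$. In case (RC) the fast Fourier transform applies $Z$ and $Z^\top$ in $\mathcal O(N\log N)$ operations, and $Z$ is stored as $N$ signs and $m\le N$ row indices.
\end{proof}

\begin{remark}\label{rem:visit}
If one asks only that \emph{some} iterate be $\varepsilon$-optimal, $\zeta$ can be removed from the failure probability. The case $J=1$ was deterministic given $(U,Z)$, so let $J\ge2$. On $\{w_k>1\}$, \eqref{eq:floor} gives $a\le0.99(1-a)\phi(w_k)$, and then \eqref{eq:linear} gives $\EE[\phi(w_{k+1})\mid\mathcal F_k]\le(1-\kappa/400)\phi(w_k)$. Iterating on the events $\{w_0,\dots,w_k>1\}$ shows that
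\[
\PP\Big[\min_{k\le K}w_k>1\Big]\le3w_0e^{-\kappa K/400}.
\]
For ZO-BCD-RC, $\log(1/p_Z)$ is polylogarithmic, so this bound falls below $p_Z$ within $\tO(s/\varepsilon)$ queries.
\end{remark}

\end{document}
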